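\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\def\bib{\vskip12pt\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\def\sn{\sqrt{n}}
\def\mA{\mathcal{A}}
\def\mB{\mathcal{B}}
\def\mD{\mathcal{D}}
\def\mN{\mathcal{N}}
\def\mO{\mathcal{O}}

\begin{document}

\begin{center}
{\LARGE A short proof of consistency for Bayesian\\[3mm]
variable selection by projection}\\[7mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nott and Leng showed that, in a generalized linear model, the adaptive lasso projection of a
posterior draw selects the true model and converges at rate $n^{-1/2}$. We derive both
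conclusions from one inequality. Consider a disc of radius proportional to $n^{-1/2}$ which is
centred at the true parameter and lies in the true submodel. We show that any point outside the
disc has a larger value of the projection criterion than the nearest point of the disc. Hence
the projection exists and lies in the disc, which is the theorem. The argument needs no limiting
criterion, no optimality conditions and no preliminary bound on the minimizer. It holds for all
draws in a root-$n$ neighbourhood at once, and it also covers larger penalties than the original
theorem allows.
\end{abstract}

\noindent
{\it Keywords}: adaptive lasso, convexity, generalized linear model, Kullback-Leibler
projection, selection consistency.

\section{Introduction}

One way to select variables in a Bayesian analysis is to fit a single large model and then
approximate it by something sparser. Goutis and Robert (1998) and Dupuis and Robert (2003) used
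Kullback-Leibler projections for this purpose. Nott and Leng (2009) combined the projection with
an adaptive lasso penalty, so that each posterior draw determines its own set of active
covariates. Their Theorem 1 says that this set is asymptotically the correct one and that the
projected draw is root-$n$ consistent. The purpose of this paper is to give a simpler proof of
that theorem under the same assumptions. For later work on projection methods see Piironen
{\it et al.} (2020) and Pal and Ghosal (2024).

The proofs of such results known to us have two stages: a minimizer is first located to within
$O_p(n^{-1/2})$, and this bound is then used in a derivative calculation which produces the exact
zeros. Nott and Leng follow Zou (2006). They expand the rescaled criterion, pass to a limit which
is infinite off the true submodel, and deduce the behaviour of the minimizer, a step for which Zou
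appeals to epi-convergence. A second expansion then shows that a false inclusion would violate the
Karush-Kuhn-Tucker conditions. Fan and Li (2001) carry out the first stage more directly, by
comparing the criterion on a small sphere with its value at the centre, and Wang and Leng (2007)
use this approach for a quadratic loss centred at an initial estimate. The simplest treatment we
know is that of Amann and Schneider (2018) for the linear model. They get the rate by comparing
the minimizer with the true parameter, and the zeros from the stationarity equations. Their loss is
globally quadratic, so in a generalized linear model an additional step is needed to confine the
minimizer to a region where the curvature is controlled. The primal-dual witness method
(Wainwright, 2009; Lee {\it et al.}, 2015) instead solves the problem on the true submodel, bounds
the error of that solution, and then checks dual feasibility.

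Our proof does not analyse a minimizer at all. It compares an arbitrary point with the nearest
point of a small disc, every element of which satisfies the conclusion of the theorem. The loss
is bounded below by its tangent plane at that nearest point, where the curvature is controlled
by construction. Existence, the rate and the exact zeros then follow together. The ingredients
have precedents. The two terms in our inequality correspond to the two estimates of Fan and Li
(2001). The use of convexity to turn local information into global information is standard (Hjort
and Pollard, 1993), and checking growth along directions normal to a convex set is familiar from
the theory of weak sharp minima (Burke and Ferris, 1993). What we contribute is the observation
that, applied to this disc, the last device replaces both stages.

Section 2 describes the projection and Section 3 states the theorem. Section 4 records two
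by-products of the argument, Section 5 gives an example and Section 6 concludes. Complete proofs
are in the Appendix.

\section{Projections in generalized linear models}

\subsection{Method of Nott and Leng}

Consider a generalized linear model with natural link, cumulant function $b$, equal observation
weights and covariates $\bx_1,\ldots,\bx_n\in\mathbb{R}^p$, where $p$ is fixed. At the parameter
value $\bbeta$ the $i$th response has mean $\mu_i(\bbeta)=b'(\bx_i^T\bbeta)$. Apart from a positive
factor and a term free of $\balpha$, the Kullback-Leibler divergence between the distributions
with parameters $\bbeta$ and $\balpha$ is
\[
\ell(\balpha)=\sum_{i=1}^n\left\{b(\bx_i^T\balpha)-\mu_i(\bbeta)\,\bx_i^T\balpha\right\}.
\]
For a tuning parameter $\gamma_n>0$, the projection $\bbeta_S'$ of $\bbeta$ is the minimizer of
\begin{equation}
Q(\balpha)=\ell(\balpha)+\gamma_nP(\balpha),\qquad
P(\balpha)=\sum_{j=1}^p|\alpha_j|/|\beta_j|. \label{crit}
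\end{equation}
This is criterion (7) of Nott and Leng (2009); the minus sign in $\ell$ is missing from that
display but present in their proof. If $\beta_j=0$ we read $|\alpha_j|/|\beta_j|$ as $0$ when
$\alpha_j=0$ and as $+\infty$ otherwise. We also put $b=+\infty$ outside the natural parameter
space.

\subsection{Properties of the loss}

Three facts about $\ell$ will be used. It is convex, because $b$ is. Its gradient vanishes at
$\bbeta$. Its Hessian is $nH_n(\balpha)$, where
\[
H_n(\balpha)=\frac1n\sum_{i=1}^n b''(\bx_i^T\balpha)\,\bx_i\bx_i^T
\]
depends neither on $\bbeta$ nor on the responses. Throughout, $\|\cdot\|$ is the Euclidean norm
of a vector or the operator norm of a matrix.

\section{Consistent model selection}

Write $\mA(\balpha)=\{j:\alpha_j\neq0\}$ for the support of $\balpha$. The true parameter is
$\bbeta^0$, and we abbreviate $\mA(\bbeta^0)$ to $\mA$. For $C>0$ let
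\[
\mN_n=\{\bbeta:\|\bbeta-\bbeta^0\|\le C/\sn\}.
\]
The covariates are independent copies of a random vector $\bx$, and the assumptions are the two
which Nott and Leng take from Zou (2006).
\begin{itemize}
\item[1.] The matrix $I(\bbeta^0)=E[b''(\bx^T\bbeta^0)\bx\bx^T]$ exists and is positive definite.
\item[2.] For some function $M$ with $E[M(\bx)|x_jx_kx_l|]<\infty$ for all $j,k,l$, the bound
$|b'''(\bx^T\balpha)|\le M(\bx)<\infty$ holds for every $\balpha$ in an open neighbourhood $\mO$
of $\bbeta^0$.
\end{itemize}
Since $\|\bx\|^3\le\sum_{j,k,l}|x_jx_kx_l|$, the law of large numbers gives
\begin{equation}
H_n(\bbeta^0)\rightarrow_p I(\bbeta^0),\qquad
\frac1n\sum_{i=1}^nM(\bx_i)\|\bx_i\|^3\rightarrow_p\kappa<\infty. \label{lln}
\end{equation}
The distribution of the covariates plays no other role, so fixed designs satisfying (\ref{lln})
are covered too.

\vspace{0.4cm}
\noindent
{\bf Theorem 1} (Nott and Leng, 2009). Assume conditions 1 and 2, and let
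$\gamma_n\rightarrow\infty$ and $\gamma_n/\sn\rightarrow0$. For each $C>0$ there is a constant $R$
such that the following holds with probability tending to one. For every $\bbeta\in\mN_n$, the
criterion (\ref{crit}) has a unique minimizer $\bbeta_S'$, and
\[
\mA(\bbeta_S')=\mA(\bbeta^0),\qquad \|\bbeta_S'-\bbeta^0\|\le R/\sn.
\]

\vspace{0.2cm}
\noindent
The proof in the Appendix shows that moving any outside point to the nearest point of the disc
\begin{equation}
\mD_n=\{\ba:\ a_j=0\mbox{ for }j\notin\mA,\ \ \|\ba-\bbeta^0\|\le R/\sn\} \label{disc}
\end{equation}
lowers $Q$. The move has two parts. One deletes the coordinates outside $\mA$, and here the
saving in the penalty dominates because $\gamma_n\rightarrow\infty$. The other is directed towards
$\bbeta^0$, and here the saving in the loss dominates because $\gamma_n/\sn\rightarrow0$.

The consequence for the posterior follows as in Nott and Leng (2009). Suppose, as they do, that
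a posterior draw $\bbeta$ is root-$n$ consistent under the joint law of the data and the draw.
Given $\epsilon>0$, choose $C$ so that $Pr(\bbeta\notin\mN_n)\le\epsilon$ for all large $n$. Since
Theorem 1 holds simultaneously over $\mN_n$, its conclusion fails for the draw with probability at
most $\epsilon+o(1)$. Thus $\bbeta_S'-\bbeta^0=O_p(n^{-1/2})$ and
$Pr(\mA(\bbeta_S')=\mA)\rightarrow1$. By Markov's inequality, the posterior probability that the
projection selects the true model tends to one in probability.

\section{Larger penalties and the non-negative garotte}

Letting the radius of the disc depend on $\gamma_n$ gives a little more.

\vspace{0.4cm}
\noindent
{\bf Corollary 1.} If $\gamma_n/\sn\rightarrow0$ is weakened to $\gamma_n/n\rightarrow0$, then
Theorem 1 holds with $R$ replaced by a sequence $R_n=O(1+\gamma_n/\sn)$.

\vspace{0.4cm}
\noindent
For the ordinary adaptive lasso in a linear model, this range of penalties and this rate were
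obtained by Amann and Schneider (2018).

The penalized non-negative garotte (Breiman, 1995) minimizes (\ref{crit}) over vectors of the
form $\alpha_j=\theta_j\beta_j$ with $\theta_j\ge0$. For large $n$, every point of $\mD_n$ has this
form whenever $\bbeta\in\mN_n$, since on $\mA$ both vectors have the signs of $\bbeta^0$. So
whenever $\bbeta_S'\in\mD_n$ the garotte projection equals $\bbeta_S'$, and both results apply
to it.

\section{Example}

In the Gaussian linear model with $\sum_i\bx_i\bx_i^T$ equal to $n$ times the identity, the
minimizer is explicit (see, for instance, P\"otscher and Schneider, 2009):
\[
\beta_{S,j}'=\beta_j\left(1-\frac{\gamma_n}{n\beta_j^2}\right)_+ .
\]
Take $\bbeta^0=(1,0)^T$ and $\bbeta=(1,C/\sn)^T$. The correct model is selected exactly when
$C^2\le\gamma_n<n$, and the error is then $\gamma_n/n$. As $C$ is arbitrary, the condition
$\gamma_n\rightarrow\infty$ cannot be dropped, and neither can the term $\gamma_n/\sn$ in
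Corollary 1.

Theorem 1, here and in Nott and Leng (2009), concerns the penalized criterion. They remark in
passing that a similar result holds for minimizing $\ell$ subject to $P(\balpha)\le\lambda$ with
$\lambda=\#\mA+O_p(n^{-1/2})$. That remark needs a further restriction on $\lambda$. With
$\lambda=\#\mA=1$ in our example, the best point of the true submodel is $(1,0)^T$. But
$(1-t,t\beta_2)^T$ is also feasible for $0<t<1$, and its squared distance $t^2+(1-t)^2\beta_2^2$
from $\bbeta$ is less than $\beta_2^2$ for small $t$. So the constrained projection retains the
inactive covariate.

\section{Conclusion}

The consistency of adaptive lasso projections reduces to a bound on the Hessian near the true
parameter and one use of the tangent plane inequality. Probability enters only through the
Hessian bound. That bound does not involve the draw being projected, which is why the result is
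uniform over draws in $\mN_n$.

\section*{Appendix}

\noindent
{\em Proof of Theorem 1}:
We begin with the Hessian. Let $m$ be half the smallest eigenvalue of $I(\bbeta^0)$ and let $L$ be
twice the largest. Fix $\rho>0$ so small that $\rho\kappa<m$, that $|\beta^0_j|\ge2\rho$ for
$j\in\mA$, and that the ball $\mB=\{\balpha:\|\balpha-\bbeta^0\|\le\rho\}$ lies in $\mO$. For
$\balpha\in\mB$ the mean value theorem gives
\[
\|H_n(\balpha)-H_n(\bbeta^0)\|\le\frac{\rho}{n}\sum_{i=1}^nM(\bx_i)\|\bx_i\|^3.
\]
So by (\ref{lln}), with probability tending to one, the eigenvalues of $H_n(\balpha)$ lie in
$[m,L]$ for all $\balpha\in\mB$. We work on this event, and the rest of the proof is
deterministic.

Fix $R>LC/m$, and let $n$ be so large that $R/\sn\le\rho$. Then $\mN_n$ and the disc $\mD_n$ of
(\ref{disc}) lie in $\mB$, and every point of $\mD_n$ has support exactly $\mA$.

Let $\bbeta\in\mN_n$ and $\balpha\notin\mD_n$. Set the coordinates of $\balpha$ outside $\mA$ to
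zero and then, if necessary, move straight towards $\bbeta^0$ until $\mD_n$ is reached. Call the
resulting point $\ba$. Thus
\[
\balpha=\ba+\bh+\bz,
\]
where $\bz$ consists of the deleted coordinates, $\bh$ is supported on $\mA$, and $\bh$ and $\bz$
are not both zero. Put $\bu=\sn(\ba-\bbeta^0)$ and $\bv=\sn(\bbeta-\bbeta^0)$. By construction
\[
\|\bu\|\le R,\qquad\|\bv\|\le C,\qquad \bu=R\bh/\|\bh\|\ \mbox{ if }\bh\neq\bzero.
\]
Since $\nabla\ell(\bbeta)=\bzero$, we have $\nabla\ell(\ba)=\sn\,H(\bu-\bv)$, where $H$ is the
average of $H_n$ over the segment from $\bbeta$ to $\ba$. This segment lies in $\mB$, so the
eigenvalues of $H$ lie in $[m,L]$. The convex function $\ell$ lies above its tangent plane at
$\ba$, and therefore
\[
\frac{\ell(\balpha)-\ell(\ba)}{\sn}\ \ge\ (\bh+\bz)^TH(\bu-\bv)
\ \ge\ (mR-LC)\|\bh\|-L(R+C)\|\bz\|.
\]
Also $|\beta_j|\ge\rho$ for $j\in\mA$ and $|\beta_j|\le C/\sn$ for $j\notin\mA$, so
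\[
P(\balpha)-P(\ba)\ \ge\ -\sum_{j\in\mA}\frac{|h_j|}{|\beta_j|}
+\sum_{j\notin\mA}\frac{|z_j|}{|\beta_j|}
\ \ge\ -\frac{\sqrt p}{\rho}\|\bh\|+\frac{\sn}{C}\|\bz\|.
\]
Together these give
\begin{equation}
\frac{Q(\balpha)-Q(\ba)}{\sn}\ \ge\
\left(mR-LC-\frac{\sqrt p}{\rho}\,\frac{\gamma_n}{\sn}\right)\|\bh\|
+\left(\frac{\gamma_n}{C}-L(R+C)\right)\|\bz\|. \label{key}
\end{equation}
The two brackets do not depend on $\balpha$ or $\bbeta$. For large $n$ the first is positive
because $\gamma_n/\sn\rightarrow0$, and the second because $\gamma_n\rightarrow\infty$. Hence
$Q(\balpha)>Q(\ba)$, and the minimizers of $Q$ over $\mathbb{R}^p$ are its minimizers over $\mD_n$.
There is exactly one of these, since $Q$ is continuous and strictly convex on the compact convex
set $\mD_n$. \hfill$\Box$

\vspace{0.4cm}
\noindent
{\em Proof of Corollary 1}:
The derivation of (\ref{key}) is valid for any $R$ with $LC/m<R\le\rho\sn$. Take
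\[
R=R_n=\frac2m\left(LC+\frac{\sqrt p}{\rho}\,\frac{\gamma_n}{\sn}\right),
\]
which is allowed for large $n$ because $\gamma_n/n\rightarrow0$. The first bracket in (\ref{key})
equals $mR_n/2>0$. The second is positive for large $n$ because $R_n+C=o(\gamma_n)$. The proof ends
as before. \hfill$\Box$

\section*{References}

\bib
Amann, N. and Schneider, U. (2018).
Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent
tuning. arXiv:1810.02665.

\bib
Breiman, L. (1995).
Better subset regression using the nonnegative garrote.
{\it Technometrics}, 37, 373--384.

\bib
Burke, J.V. and Ferris, M.C. (1993).
Weak sharp minima in mathematical programming.
{\it SIAM J. Control Optim.}, 31, 1340--1359.

\bib
Dupuis, J.A. and Robert, C.P. (2003).
Variable selection in qualitative models via an entropic explanatory power.
{\it J. Statist. Plan. Inf.}, 111, 77--94.

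\bib
Fan, J. and Li, R. (2001).
Variable selection via nonconcave penalized likelihood and its oracle properties.
{\it J. Amer. Statist. Assoc.}, 96, 1348--1360.

\bib
Goutis, C. and Robert, C.P. (1998).
Model choice in generalised linear models: a Bayesian approach via Kullback-Leibler projections.
{\it Biometrika}, 85, 29--37.

\bib
Hjort, N.L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

\bib
Lee, J.D., Sun, Y. and Taylor, J.E. (2015).
On model selection consistency of regularized M-estimators.
{\it Electron. J. Statist.}, 9, 608--642.

\bib
Nott, D.J. and Leng, C. (2009).
Bayesian projection approaches to variable selection and exploring model uncertainty.
arXiv:0901.4605.

\bib
Pal, S. and Ghosal, S. (2024).
Coverage of credible sets for regression under variable selection. arXiv:2406.13938.

\bib
Piironen, J., Paasiniemi, M. and Vehtari, A. (2020).
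Projective inference in high-dimensional problems: prediction and feature selection.
{\it Electron. J. Statist.}, 14, 2155--2197.

\bib
P\"otscher, B.M. and Schneider, U. (2009).
On the distribution of the adaptive LASSO estimator.
{\it J. Statist. Plan. Inf.}, 139, 2775--2790.

\bib
Wainwright, M.J. (2009).
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained
quadratic programming (Lasso).
{\it IEEE Trans. Inform. Theory}, 55, 2183--2202.

\bib
Wang, H. and Leng, C. (2007).
Unified LASSO estimation by least squares approximation.
{\it J. Amer. Statist. Assoc.}, 102, 1039--1048.

\bib
Zou, H. (2006).
The adaptive lasso and its oracle properties.
{\it J. Amer. Statist. Assoc.}, 101, 1418--1429.

\end{document}
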